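\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EV}{\mathcal{EV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\renewcommand{\vec}{\bm}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\|{#1}\|_{\infty}}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{A multiplier test of extreme-value dependence\\ has asymptotic size one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test of extreme-value dependence recommended by \cite{KSY11} evaluates an empirical max-stability process at the pseudo-observations and calibrates the resulting Cram\'er--von Mises statistic with multipliers. It is known to be asymptotically valid at each extreme-value copula satisfying a first-order smoothness condition. The limits of this guarantee are studied. The joint weak limit of the statistic and its replicates is derived for every extreme-value copula. In every dimension $d\ge2$, fixed non-smooth extreme-value copulas are constructed under which the large-sample rejection probability is arbitrarily close to one. The size of the test tends to one even over copulas that satisfy the smoothness condition. For copulas kept at a small fixed distance from comonotonicity, the transition between uniform validity and failure occurs when a Lipschitz constant of the gradient of the stable tail dependence function reaches the order $\sqrt n$. In dimension two, and apart from the comonotone copula, the smoothness condition is also shown to be necessary for the multiplier approximation.
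\end{abstract}

\section{Introduction}

Consider $n$ independent observations of a $d$-dimensional random vector, $d\ge2$, with continuous margins and copula $C$. The class $\EV$ of {\em extreme-value} copulas consists of the solutions of the max-stability equation
\begin{equation}
\label{ev}
C(\vec u)=\{C(\vec u^{1/r})\}^r,\qquad \vec u\in[0,1]^d,\quad r>0,
\end{equation}
where powers of vectors are taken componentwise. Tests of $H_0:C\in\EV$ go back to \cite{GKR98} and are surveyed in \cite{BK16}. For arbitrary $d$, \cite{KSY11} proposed to compare the two sides of~(\ref{ev}) after replacing $C$ by the empirical copula. The statistic they recommend, $T_{3,4,5,n}$, adds up the squared differences at the pseudo-observations for $r\in\{3,4,5\}$. It underlies the function {\tt evTestC} of the R package {\tt copula}. Its $p$-value is computed with the multiplier technique of \cite{RS09}, which their Proposition~3 justifies under the following condition of \cite{Seg12}:
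\begin{description}
\item[($\CC$)] for each $j$, the partial derivative $C^{[j]}$ of $C$ in its $j$th argument exists and is continuous on $\{\vec u\in[0,1]^d:0<u_j<1\}$.
\end{description}

Condition ($\CC$) is not part of $H_0$. It fails for Marshall--Olkin copulas with a singular component and for many max-linear models. There were nonetheless two reasons to expect that this would be harmless. First, \cite{BSV14} showed that the empirical copula process converges in $L^p$, and can be bootstrapped, as soon as the partial derivatives of $C$ are continuous Lebesgue-almost everywhere. Second, in the simulations reported by \cite{KSY11} and \cite{BK16}, the test is close to its level or conservative, and it is most conservative under strong dependence.

The aim of this paper is to show that the test can be as liberal as a test can be, and to find how much smoothness prevents this. For any $d\ge2$ and any finite set of exponents $r>1$, we prove the following.
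\begin{itemize}
\item There are fixed extreme-value copulas, violating Condition ($\CC$), under which the large-sample rejection probability is arbitrarily close to one. For $d=2$, it suffices to take
\begin{equation}
\label{biv}
C_\eps(u_1,u_2)=\min\{u_1,\,u_2,\,(u_1u_2)^{(1+\eps)/2}\}
\end{equation}
with $\eps>0$ small.
\item The size of the test, that is, its largest rejection probability, tends to one over the extreme-value copulas that satisfy Condition ($\CC$).
\item Let $K_n$ bound the Lipschitz constant, in logarithmic coordinates, of the gradient of the stable tail dependence function, and keep $C$ at distance at least $\delta>0$ from the comonotone copula. The test is uniformly valid if $K_n=o(\sqrt n)$. If $K_n/\sqrt n\to\infty$, its asymptotic size tends to one as $\delta\downarrow0$.
\end{itemize}
For $d=2$, we also prove that the conclusion of Proposition~3 of \cite{KSY11} for this statistic fails at {\em every} extreme-value copula violating Condition ($\CC$), except the comonotone one.

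The closest earlier work is that of \cite{BSV14}, whose Example~4.2 shows that the empirical copula process can have a non-Gaussian limit at a kink of $C$. Their $L^p$ theory requires the integrating measure to ignore the discontinuities of the limit. It does not apply here, because the kinks of an extreme-value copula carry mass \citep[see][for $d=2$]{TSF16}, so that a positive fraction of the sample lies on them. That the bootstrap can fail for maps which are only directionally differentiable is known from \cite{Dum93} and \cite{FS19}, and the gap between pointwise validity and asymptotic size is the theme of \cite{AG10}. These general results do not give the direction or the extent of the error of the present test, which, to our knowledge, has not been studied before.

Section~\ref{description} recalls the test. Its limiting behavior under an arbitrary extreme-value copula is given in Section~\ref{weak}, and its size is studied in Section~\ref{size}. Some remarks are collected in Section~\ref{discussion}. The proofs are in the appendices.

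The following notation is used throughout. Weak convergence in the sense of \cite{vdVW96} is denoted by `$\leadsto$'. The comonotone copula is $M(\vec u)=\min_ju_j$, and $\vec e_j$ is the $j$th unit vector. For a function $a$ on $[0,1]^d$, we write $a_j(u_j)=a(1,\dots,1,u_j,1,\dots,1)$. Finally, $\alpha,\alpha^{(1)},\alpha^{(2)},\dots$ are independent $C$-Brownian bridges, that is, centered Gaussian processes with continuous paths and covariance function $C(\vec u\wedge\vec v)-C(\vec u)C(\vec v)$.

\section{Description of the test}
\label{description}

Let $\hat U_{ij}$ be the rank of the $i$th observation in the $j$th coordinate, divided by $n+1$, and let $C_n$ be the empirical c.d.f.\ of $\vec{\hat U}_1,\dots,\vec{\hat U}_n$. Fix a nonempty finite set $\RR\subset(1,\infty)$; the recommended choice is $\{3,4,5\}$. The test process and the statistic are
$$
\Db_{r,n}(\vec u)=\sqrt n\big[\{C_n(\vec u^{1/r})\}^r-C_n(\vec u)\big],
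\qquad
T_n=\sum_{r\in\RR}\frac1n\sum_{i=1}^n\{\Db_{r,n}(\vec{\hat U}_i)\}^2 .
$$
The estimator $C_n^{[j]}(\vec u)$ of $C^{[j]}(\vec u)$ is the difference quotient of $C_n$ in the $j$th coordinate between $(u_j-n^{-1/2})\vee0$ and $(u_j+n^{-1/2})\wedge1$. It takes values in $[0,5]$ \citep[Appendix~A]{KSY11}.

The multipliers $Z_i^{(k)}$, $i\le n$, $k\le N$, are i.i.d.\ and independent of the data. Their law is fixed, has mean 0 and variance 1, and satisfies $\int_0^\infty\{\Pr(|Z_1^{(1)}|>x)\}^{1/2}\dd x<\infty$. With $\bar Z^{(k)}=n^{-1}\sum_iZ_i^{(k)}$, put
\begin{align*}
\alpha_n^{(k)}(\vec u)&=n^{-1/2}\sum_{i=1}^n(Z_i^{(k)}-\bar Z^{(k)})\1(\vec{\hat U}_i\le\vec u),\\
\Cb_n^{(k)}(\vec u)&=\alpha_n^{(k)}(\vec u)-\sum_{j=1}^dC_n^{[j]}(\vec u)\,\alpha_{n,j}^{(k)}(u_j),\\
\Db_{r,n}^{(k)}(\vec u)&=r\{C_n(\vec u^{1/r})\}^{r-1}\Cb_n^{(k)}(\vec u^{1/r})-\Cb_n^{(k)}(\vec u).
\end{align*}
The replicate $T_n^{(k)}$ is defined as $T_n$ with $\Db_{r,n}^{(k)}$ in place of $\Db_{r,n}$. At the nominal level $\gamma\in(0,1)$, the test rejects when
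$$
\hat p_n=\frac1N\sum_{k=1}^N\1(T_n^{(k)}\ge T_n)\le\gamma .
$$
The number $N$ is fixed unless stated otherwise. If $T_n,T_n^{(1)},\dots,T_n^{(N)}$ converge jointly to i.i.d.\ continuous random variables, the rejection probability tends to $\gamma_N=(\lfloor N\gamma\rfloor+1)/(N+1)$.

In their simulations, \cite{KSY11} multiply $C_n$ by $n/(n+0.85)$ in $\Db_{r,n}$. This changes $\Db_{r,n}$ by $O(n^{-1/2})$ uniformly, so all results below hold for that version too.

\section{Weak convergence without Condition ($\CC$)}
\label{weak}

Every $C\in\EV$ can be written as
\begin{equation}
\label{stdf}
C(\vec u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad \ell(\vec x)=E\big(\max_jx_jW_j\big),
\end{equation}
where $\vec W$ is a bounded, nonnegative, almost surely nonzero random vector with $E(W_j)=1$ for all $j$. Conversely, each such $\vec W$ defines an extreme-value copula. The function $\ell$ is the stable tail dependence function. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, marked with independent copies $\vec W_1,\vec W_2,\dots$ of $\vec W$. Then the vector with components
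\begin{equation}
\label{dehaan}
U_j=\exp\big(-\min_i\Gamma_i/W_{ij}\big)
\end{equation}
has c.d.f.\ $C$ \citep{deH84}.

For $\vec u\in(0,1)^d$, let $J=J(\vec u)$ be the random set of indices maximizing $-W_j\log u_j$. By dominated convergence in~(\ref{stdf}), $C$ has the directional derivatives
\begin{equation}
\label{dir}
\dot C(\vec u;\vec t)=\lim_{h\downarrow0}\frac{C(\vec u+h\vec t)-C(\vec u)}h=C(\vec u)\,E\Big(\min_{j\in J}\frac{W_jt_j}{u_j}\Big),\qquad\vec t\in\Rset^d .
\end{equation}
Put $g_j(\vec u;\vec t)=\{\dot C(\vec u;\vec t+\vec e_j)-\dot C(\vec u;\vec t-\vec e_j)\}/2$. Given $r\in\RR$, $\vec u\in(0,1)^d$ and bounded Borel functions $a,b$ on $[0,1]^d$, we use the abbreviations
$$
\vec v=\vec u^{1/r},\qquad\lambda=r\{C(\vec v)\}^{r-1},\qquad z_j=\frac{v_j}{ru_j}\,a_j(u_j)-a_j(v_j),
$$
and define
\begin{align*}
\Psi_r(\vec u;a)&=\lambda\{a(\vec v)+\dot C(\vec v;\vec z)\}-a(\vec u),\\
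\Psi_r^*(\vec u;a,b)&=\lambda\Big\{b(\vec v)-\sum_jg_j(\vec v;\vec z)b_j(v_j)\Big\}-\Big\{b(\vec u)-\sum_jg_j(\vec u;\vec0)b_j(u_j)\Big\},\\
Q(a)&=\sum_{r\in\RR}\int\{\Psi_r(\vec u;a)\}^2\dd C(\vec u),\qquad
Q^*(a,b)=\sum_{r\in\RR}\int\{\Psi^*_r(\vec u;a,b)\}^2\dd C(\vec u).
\end{align*}
The following result is proved in Appendix~\ref{app1}.

\begin{prop}
\label{limit}
For every $C\in\EV$,
$$
\big(T_n,T_n^{(1)},\dots,T_n^{(N)}\big)\leadsto\big(Q(\alpha),Q^*(\alpha,\alpha^{(1)}),\dots,Q^*(\alpha,\alpha^{(N)})\big).
$$
\end{prop}

These limits simplify when, for each $\vec u$, the set $J$ is almost surely a singleton or $\{1,2\}$. This is automatic for $d=2$. Write
$$
g_j(\vec u)=\frac{C(\vec u)}{u_j}E\Big\{\frac{W_j\1(j\in J)}{|J|}\Big\},\qquad
c_j(\vec u)=\frac{C(\vec u)}{2u_j}E\big\{W_j\1(J=\{1,2\})\big\},
$$
the latter for $j\in\{1,2\}$. On the event $J=\{1,2\}$, the ratio $W_1/W_2$ is not random. Since $2\min(x,y)=x+y-|x-y|$, formula~(\ref{dir}) becomes
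\begin{equation}
\label{kink}
\dot C(\vec u;\vec t)=\sum_jg_j(\vec u)t_j-|c_1(\vec u)t_1-c_2(\vec u)t_2| .
\end{equation}
Introduce the linear functionals
\begin{align*}
L(\vec u;a)&=a(\vec u)-\sum_jg_j(\vec u)a_j(u_j),&L_r(\vec u;a)&=\lambda L(\vec v;a)-L(\vec u;a),\\
H(\vec u;a)&=c_1(\vec u)a_1(u_1)-c_2(\vec u)a_2(u_2),&H_r(\vec u;a)&=\lambda H(\vec v;a)-H(\vec u;a).
\end{align*}
Because $J(\vec v)=J(\vec u)$ and $\lambda=rC(\vec u)/C(\vec v)$, we have $\lambda g_j(\vec v)v_j/(ru_j)=g_j(\vec u)$, and likewise for $c_j$. Hence $s=c_1(\vec v)z_1-c_2(\vec v)z_2$ equals $-H_r(\vec u;a)/\lambda$. With $[x]_c=\max\{-c,\min(x,c)\}$, equation~(\ref{kink}) also gives
$$
g_1(\vec v;\vec z)=g_1(\vec v)-[s]_{c_1(\vec v)},\qquad g_2(\vec v;\vec z)=g_2(\vec v)+[s]_{c_2(\vec v)},
$$
while $g_j(\vec v;\vec z)=g_j(\vec v)$ for $j\ge3$ and $g_j(\vec u;\vec0)=g_j(\vec u)$ for all $j$. Substitution yields
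\begin{equation}
\label{decomp}
\Psi_r(\vec u;a)=L_r(\vec u;a)-|H_r(\vec u;a)|,\qquad\Psi_r^*(\vec u;a,b)=L_r(\vec u;b)+R_r(\vec u;a,b),
\end{equation}
where
\begin{equation}
\label{rem}
R_r(\vec u;a,b)=[H_r(\vec u;a)]_{\lambda c_2(\vec v)}\,b_2(v_2)-[H_r(\vec u;a)]_{\lambda c_1(\vec v)}\,b_1(v_1).
\end{equation}

A kink thus has two effects. The statistic acquires the term $-|H_r|$, which no linear function of the multipliers can imitate. The replicates acquire the term $R_r$, through which they keep depending on the data in the limit. The second effect leads to the next result, proved in Appendix~\ref{app2}.

\begin{prop}
\label{necessary}
Let $d=2$ and $C\in\EV\setminus\{M\}$. The joint weak limits of $T_n$, $T_n^{(1)}$ and $T_n^{(2)}$ are i.i.d.\ if and only if Condition ($\CC$) holds. When it fails, the last two limits have a strictly positive covariance.
\end{prop}

The restriction on $d$ cannot simply be dropped. For $C(\vec u)=\min(u_1,u_2)\,u_3$, Condition ($\CC$) fails, but $H_r(\vec u;\alpha)$ vanishes on the support of $C$, so the limits are i.i.d.

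\section{Size of the test}
\label{size}

We now use the first effect. Let $Y_1=-Y_2$ be uniform on $\{-1,1\}$, and let $Y_3,\dots,Y_d$ be uniform on $[-1,1]$, with $Y_1,Y_3,\dots,Y_d$ independent. For $0<\eps\le1/2$, let $C_\eps$ be the extreme-value copula~(\ref{stdf}) with
$$
W_j=1+\eps Y_j,\qquad j\in\{1,\dots,d\}.
$$
For $d=2$, this is the two-factor max-linear copula~(\ref{biv}), whose Kendall's tau is $1-\eps$. The main result of the paper is proved in Appendix~\ref{app3}.

\begin{prop}
\label{sizeone}
For every $d\ge2$ and every nonempty finite $\RR\subset(1,\infty)$, the limits in Proposition~\ref{limit} under $C_\eps$ satisfy
\begin{equation}
\label{gap}
\lim_{\eps\downarrow0}\Pr\big\{Q(\alpha)>Q^*(\alpha,\alpha^{(1)})\big\}=1 .
\end{equation}
Consequently, for every $\gamma\in(0,1)$, and even if $N$ depends on $n$,
$$
\lim_{\eps\downarrow0}\,\liminf_{n\to\infty}\,{\Pr}_{C_\eps}(\hat p_n\le\gamma)=1 .
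$$
If $d=2$, then $Q(\alpha)/Q^*(\alpha,\alpha^{(1)})\to2$ in probability as $\eps\downarrow0$.
\end{prop}

The idea is as follows. The term $-|H_r|$ raises the mean of the statistic by a fixed proportion. Under strong dependence, moreover, the test process decorrelates over distances of order $\eps$ along the diagonal. The statistic and its replicates are then averages of many nearly independent terms, and they concentrate around their different means.

The copulas $C_\eps$ can be smoothed without the test noticing. To quantify this, let $\EV(K)$ be the set of $C\in\EV$ such that $\ell$ is differentiable on $(0,\infty)^d$, with partial derivatives satisfying
$$
|\ell^{[j]}(\vec x)-\ell^{[j]}(\vec y)|\le K\max_i|\log(x_i/y_i)|,\qquad\vec x,\vec y\in(0,\infty)^d,\quad j\in\{1,\dots,d\}.
$$
Let $\EV(K,\delta)=\{C\in\EV(K):\norm{C-M}\ge\delta\}$. The following result is proved in Appendix~\ref{app4}.

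\begin{prop}
\label{threshold}
Fix $d\ge2$, $\RR$, $N$ and $\gamma\in(0,1)$, and let $(K_n)$ be a positive sequence.
\begin{enumerate}
\item[(a)] If $K_n/\sqrt n\to0$, then, for every $\delta>0$ with $\delta\le\norm{\Pi-M}$, where $\Pi$ is the independence copula,
$$
\lim_{n\to\infty}\ \sup_{C\in\EV(K_n,\delta)}\big|{\Pr}_C(\hat p_n\le\gamma)-\gamma_N\big|=0 .
$$
\item[(b)] If $K_n/\sqrt n\to\infty$, then
$$
\lim_{\delta\downarrow0}\,\liminf_{n\to\infty}\ \sup_{C\in\EV(K_n,\delta)}{\Pr}_C(\hat p_n\le\gamma)=1 .
$$
This remains true if the supremum is restricted to copulas that satisfy Condition ($\CC$) and are infinitely differentiable on $(0,1)^d$.
\end{enumerate}
In particular, the size of the test over the extreme-value copulas satisfying Condition ($\CC$) tends to one.
\end{prop}

The upper bound on $\delta$ in (a) only serves to make the class nonempty, since $\Pi\in\EV(0)$.

\section{Discussion}
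\label{discussion}

None of the above contradicts Proposition~3 of \cite{KSY11}. For the statistic $T_n$, the results show that its smoothness assumption cannot be removed, and that its conclusion is not uniform over the extreme-value copulas it covers. Proposition~\ref{threshold}(a) gives a uniform version, and part~(b) shows that the order $\sqrt n$ in it cannot be raised. There is no conflict with the published simulations either, as these use a few fixed smooth copulas under $H_0$.

The failure comes from integrating with respect to $C_n$. The term $H_r$ in~(\ref{decomp}) lives on a Lebesgue null set, and we make no claim against the statistics $S_{r,n}$ of \cite{KSY11}, which integrate with respect to Lebesgue measure.

Our results are asymptotic, and we have not determined the sample sizes at which the excess level becomes visible. We have also not treated the critical case $K_n\asymp\sqrt n$, or the case $\delta=0$ of Proposition~\ref{threshold}(a), in which the limit laws can degenerate.

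\appendix

\section{Proof of Proposition~\ref{limit}}
\label{app1}

We first prove a lemma for triangular arrays, which is also needed for Proposition~\ref{threshold}. For each $n$, let the data have copula $C^{(n)}\in\EV$, extended to $\Rset^d$ as a c.d.f., and put
$$
\Delta_n(\vec u;\vec t)=\sqrt n\{C^{(n)}(\vec u+\vec t/\sqrt n)-C^{(n)}(\vec u)\}.
$$
Define $g_{j,n}$, $\Psi_{r,n}$, $\Psi^*_{r,n}$, $Q_n$ and $Q_n^*$ as in Section~\ref{weak}, with $C^{(n)}$ in place of $C$ and $\Delta_n$ in place of $\dot C$.

\begin{lem}
\label{array}
Suppose that $\norm{C^{(n)}-C}\to0$, and that $Q_n(a)\to q(a)$ and $Q_n^*(a,b)\to q^*(a,b)$ for all continuous $a,b$. Then
$$
\big(T_n,T_n^{(1)},\dots,T_n^{(N)}\big)\leadsto\big(q(\alpha),q^*(\alpha,\alpha^{(1)}),\dots,q^*(\alpha,\alpha^{(N)})\big).
$$
\end{lem}

\begin{proof}
{\em Step 1: bounds.} The map $\vec t\mapsto\Delta_n(\vec u;\vec t)$ vanishes at $\vec0$, is nondecreasing, and is 1-Lipschitz for the $\ell^1$ norm. In particular, $0\le g_{j,n}\le1$. Furthermore, $\lambda\le r$ and
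$$
\lambda v_j/(ru_j)=\{C^{(n)}(\vec v)/v_j\}^{r-1}\le1 .
$$
Hence, on sets of $(a,b)$ that are bounded in the supremum norm, $\Psi_{r,n}$ and $\Psi_{r,n}^*$ are bounded and Lipschitz in $(a,b)$, with constants free of $n$ and $\vec u$. The same argument applies to $\Psi_r$ and $\Psi_r^*$.

{\em Step 2: empirical processes.} We may assume that the data are $\vec U_1,\dots,\vec U_n\sim C^{(n)}$. Let $G_n$ be their empirical c.d.f., let $\alpha_n=\sqrt n(G_n-C^{(n)})$, and let $\tilde\alpha_n^{(k)}$ be defined as $\alpha_n^{(k)}$ with $\vec U_i$ in place of $\vec{\hat U}_i$. Orthants form a Vapnik--\v{C}ervonenkis class, and the multipliers have a fixed square integrable law. The empirical central limit theorem under sequences of laws \citep[Section~2.8]{vdVW96} therefore gives
\begin{equation}
\label{clt}
(\alpha_n,\tilde\alpha_n^{(1)},\dots,\tilde\alpha_n^{(N)})\leadsto(\alpha,\alpha^{(1)},\dots,\alpha^{(N)})
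\end{equation}
for the supremum norm. In particular, these processes are asymptotically equicontinuous.

For $w\in[0,1]$, let $y_{nj}(w)$ be the order statistic of $U_{1j},\dots,U_{nj}$ of index $\lfloor(n+1)w\rfloor\wedge n$, or zero if this index is zero. Then $C_n=G_n\circ\vec y_n$ and $\alpha_n^{(k)}=\tilde\alpha_n^{(k)}\circ\vec y_n$. From $|G_{n,j}\{y_{nj}(w)\}-w|\le1/n$ and equicontinuity,
$$
\sqrt n\{y_{nj}(w)-w\}=-\alpha_{n,j}(w)+o_P(1)
$$
uniformly in $w$. It follows that $\norm{C_n-C^{(n)}}=O_P(n^{-1/2})$ and $\norm{\alpha_n^{(k)}-\tilde\alpha_n^{(k)}}=o_P(1)$. It also follows that
\begin{equation}
\label{local}
\sqrt n\{C_n(\vec w+\vec t/\sqrt n)-C^{(n)}(\vec w)\}=\alpha_n(\vec w)+\Delta_n\big(\vec w;(t_j-\alpha_{n,j}(w_j))_{j\le d}\big)+o_P(1),
\end{equation}
uniformly over bounded $\vec t$ and over $\vec w$ such that $\vec w$ and $\vec w+\vec t/\sqrt n$ lie in $[0,1]^d$.

{\em Step 3: expansion at the pseudo-observations.} Fix $\eta>0$. The expansions in this step are uniform over the $i$ for which $\vec u=\vec U_i$ lies in $[\eta,1-\eta]^d$. Let $\vec z$ be computed from $a=\alpha_n$. We have
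$$
\sqrt n(\hat U_{ij}-u_j)=\alpha_{n,j}(u_j)+o_P(1),\qquad
\sqrt n(\hat U_{ij}^{1/r}-v_j)=\frac{v_j}{ru_j}\alpha_{n,j}(u_j)+o_P(1).
$$
By~(\ref{local}),
\begin{align*}
\sqrt n\{C_n(\vec{\hat U}_i)-C^{(n)}(\vec u)\}&=\alpha_n(\vec u)+o_P(1),\\
\sqrt n\{C_n(\vec{\hat U}_i^{1/r})-C^{(n)}(\vec v)\}&=\alpha_n(\vec v)+\Delta_n(\vec v;\vec z)+o_P(1).
\end{align*}
Applying~(\ref{local}) again with $\vec t$ shifted by $\pm\vec e_j$ gives
$$
C_n^{[j]}(\vec{\hat U}_i)=g_{j,n}(\vec u;\vec0)+o_P(1),\qquad C_n^{[j]}(\vec{\hat U}_i^{1/r})=g_{j,n}(\vec v;\vec z)+o_P(1).
$$
Since $\{C^{(n)}(\vec v)\}^r=C^{(n)}(\vec u)$ and $x\mapsto x^r$ is continuously differentiable on $[0,1]$, we obtain
$$
\Db_{r,n}(\vec{\hat U}_i)=\Psi_{r,n}(\vec U_i;\alpha_n)+o_P(1),\qquad
\Db^{(k)}_{r,n}(\vec{\hat U}_i)=\Psi^*_{r,n}(\vec U_i;\alpha_n,\tilde\alpha_n^{(k)})+o_P(1).
$$

{\em Step 4: averaging.} By Steps 1 and 2 and the bound $C_n^{[j]}\le5$, both sides of the last two equations are $O_P(1)$ uniformly over all $i\le n$. The expected fraction of indices omitted in Step~3 is at most $2d\eta$. As $\eta$ is arbitrary,
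$$
T_n=\sum_{r\in\RR}\frac1n\sum_{i=1}^n\{\Psi_{r,n}(\vec U_i;\alpha_n)\}^2+o_P(1).
$$
If $\alpha_n$ is replaced by a fixed function $a$, the double sum is $Q_n(a)+o_P(1)$ by Chebyshev's inequality. By~(\ref{clt}), outside an event of small probability, $\alpha_n$ lies arbitrarily close to a fixed compact set of continuous functions. Covering this set by finitely many small balls and using Step~1, we get $T_n=Q_n(\alpha_n)+o_P(1)$. In the same way, $T_n^{(k)}=Q_n^*(\alpha_n,\tilde\alpha_n^{(k)})+o_P(1)$.

Finally, by Step~1, $Q_n(a_n)\to q(a)$ and $Q_n^*(a_n,b_n)\to q^*(a,b)$ whenever $a_n$ and $b_n$ converge uniformly to continuous $a$ and $b$. The extended continuous mapping theorem \citep[Theorem~1.11.1]{vdVW96} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{limit}]
Take $C^{(n)}=C$. By~(\ref{dir}), $\Delta_n\to\dot C$ pointwise on $(0,1)^d\times\Rset^d$. By Step~1 and dominated convergence, Lemma~\ref{array} applies with $q=Q$ and $q^*=Q^*$.
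\end{proof}

\section{Proof of Proposition~\ref{necessary}}
\label{app2}

A linear combination of values of $\alpha$ has the same variance as $f(\vec U)$, where $\vec U\sim C$ and $f$ is the corresponding combination of indicators of orthants. The next lemma shows that certain such variances are positive.

\begin{lem}
\label{nondeg}
Let $C\in\EV\setminus\{M\}$ and $r>1$. Write $\vec v=\vec u^{1/r}$ and $\Lambda=\sum_j\{\beta_j\alpha_j(u_j)+\beta_j'\alpha_j(v_j)\}$.
\begin{enumerate}
\item[(i)] For all $\vec u$ in a set of positive $C$-measure, $\alpha(\vec u)+\beta_0\alpha(\vec v)+\Lambda$ has positive variance for all real $\beta_0,\beta_j,\beta_j'$.
\item[(ii)] If $d=2$ and $\beta_1\ne0$, then $\Lambda$ has positive variance for every $\vec u\in(0,1)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Sigma$ be the support of $C$ in $(0,1)^d$. In~(\ref{dehaan}), passing from $\vec U$ to $\vec U^t$ amounts to changing the rate of the Poisson process. Whether $\vec U$ falls in a given Borel subset of $[\eta,1)^d$ depends only on the points $\Gamma_i$ in a bounded interval, because $\vec W$ is bounded. On such an interval, Poisson processes with different rates have equivalent laws. Hence $\Sigma$ is invariant under $\vec u\mapsto\vec u^t$ for every $t>0$. If $\vec U',\vec U''$ are independent with c.d.f.\ $C$, then $(\vec U'\vee\vec U'')^2$ has c.d.f.\ $C$ by~(\ref{ev}). Hence $\Sigma$ is also closed under componentwise maxima.

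As $C\ne M$, the vectors $\vec U'$ and $\vec U''$ are unordered with positive probability. Almost surely, they have no equal coordinates. Thus every $\vec u$ in a set of positive $C$-measure can be written as $\vec u'\vee\vec u''$ with $\vec u',\vec u''\in\Sigma$, where $u_j'>u_j''$ for $j$ in a nonempty proper subset $B$ of $\{1,\dots,d\}$, and $u_j'<u_j''$ for $j\notin B$. For $(s,t)$ near $(1,1)$, the point $\vec u(s,t)=(\vec u')^s\vee(\vec u'')^t$ belongs to $\Sigma$. Its $j$th coordinate is $u_j^s$ for $j\in B$ and $u_j^t$ otherwise.

For (i), consider the four points $\vec u(1\pm h,1\pm h)$ with $h>0$ small. The function $f$ is constant near each of them, so zero variance would force these four constants to agree. But the mixed second difference of $f$ over the four points is $\pm1$. Indeed, the marginal terms cancel, $\1(\cdot\le\vec v)$ equals one at all four points, and $\1(\cdot\le\vec u)$ equals one at exactly one of them.

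For (ii), the points $\vec u(s,t)$ and their powers fill an open subset of $\Sigma$ that meets every vertical line in $(0,1)^2$. Given any $\vec u\in(0,1)^2$, choose a point $(u_1,w)$ of this open set with $w\notin\{u_2,v_2\}$. The values of $f$ just to the left and just to the right of this point differ by $\beta_1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{necessary}]
Under Condition ($\CC$), $c_1=c_2=0$, and the limits are i.i.d.\ by~(\ref{decomp}).

Suppose that Condition ($\CC$) fails, and choose $\vec W$ with $W_1+W_2=2$. If $\vec W$ had no atom in $(0,\infty)^2$, then $\ell$ would be continuously differentiable on $(0,\infty)^2$, which implies Condition ($\CC$) \citep[Example~5.3]{Seg12}. So there is such an atom $\vec w$. With positive probability, $\vec W_1=\vec w$, $\Gamma_1\le1$ and $\Gamma_2>2/\min_jw_j$. On this event $-\log U_j=\Gamma_1/w_j$, so that $c_1(\vec U)>0$. Thus $\{c_1>0\}$ has positive $C$-measure.

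At a point $\vec u$ of this set, $H_r(\vec u;\alpha)\ne0$ almost surely by Lemma~\ref{nondeg}(ii). Apply the same lemma at $\vec v$ to~(\ref{rem}), conditionally on $\alpha$. This gives $E\{R_r(\vec u;\alpha,\alpha^{(1)})^2\}>0$.

Let $m(a)=E\{Q^*(a,\alpha^{(1)})\}$. The covariance of the limits of $T_n^{(1)}$ and $T_n^{(2)}$ is $\var\{m(\alpha)\}$. Since $R_r$ is odd in $a$ and $\alpha$ is symmetric, (\ref{decomp}) gives
$$
E\{m(\alpha)\}=m(0)+\sum_{r\in\RR}\int E\{R_r(\vec u;\alpha,\alpha^{(1)})^2\}\,\dd C(\vec u)>m(0).
$$
The map $m$ is bounded and continuous, and the zero function belongs to the support of the centered Gaussian law of $\alpha$. If $m(\alpha)$ were almost surely constant, it would therefore equal $m(0)$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{sizeone}}
\label{app3}

Here $C=C_\eps$, and $\kappa,\kappa'$ denote positive constants that depend only on $d$ and $\RR$ and may change from line to line. The variables $Y_3,\dots,Y_d$ are continuous and independent of the other coordinates. Thus $J$ is almost surely a singleton or $\{1,2\}$, and~(\ref{decomp}) applies.

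Say that $\vec u$ {\em lies over} $\theta\in(0,1)$ if, for each $j$, $u_j=\theta^{\beta_j}$ with $1/(1+\eps)\le\beta_j\le1/(1-\eps)$. In that case $\vec u^{1/r}$ lies over $\theta^{1/r}$, and
\begin{equation}
\label{close}
|u_j-\theta|\le|\log\beta_j|/e\le\eps .
\end{equation}
The vector $\vec U$ in~(\ref{dehaan}) lies over $\Theta=e^{-\Gamma_1}$, which is uniform on $(0,1)$. We construct $\vec U$ for all $\eps$ from the same $\Gamma_i$ and the same copies $\vec Y_i$ of $\vec Y$.

\begin{lem}
\label{cov}
Let $\vec u$ and $\vec u'$ lie over $\theta$ and $\theta'$. Let $\xi$ be any of $L(\vec u;\alpha)$, $H(\vec u;\alpha)$ and $\alpha_1(u_1)-\alpha_2(u_2)$, and let $\xi'$ be any of the corresponding variables at $\vec u'$. Then
\begin{equation}
\label{coef}
\Big|1-\sum_jg_j(\vec u)\Big|+|c_1(\vec u)-c_2(\vec u)|\le\kappa\eps(1+|\log\theta|),
\end{equation}
and $\var(\xi)\le\kappa\eps$. If $|\theta-\theta'|>4\eps$, then $|\operatorname{cov}(\xi,\xi')|\le\kappa\eps^{3/2}$.
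\end{lem}

\begin{proof}
From $\ell(\vec x)\le(1+\eps)\max_jx_j$ we get
\begin{equation}
\label{ratio}
\theta^{5\eps}\le C(\vec u)/u_j\le1 .
\end{equation}
Hence $|W_jC(\vec u)/u_j-1|\le\kappa\eps(1+|\log\theta|)$, and~(\ref{coef}) follows from the definitions of $g_j$ and $c_j$.

The variables $\xi,\xi'$ have the same covariance matrix as the corresponding combinations $f(\vec U),f'(\vec U)$ of indicators. The coefficients of $f$ are bounded by one, and their sum $\beta$ is bounded in absolute value by the right-hand side of~(\ref{coef}). By~(\ref{close}), all the indicators in $f(\vec U)$ equal $\1(\Theta\le\theta)$ when $|\Theta-\theta|>2\eps$. Therefore
$$
f(\vec U)=\beta\,\1(\Theta\le\theta)+F,\qquad|F|\le\kappa\,\1(|\Theta-\theta|\le2\eps).
$$
The first term has second moment at most $\kappa\eps^2\theta(1+|\log\theta|)^2\le\kappa\eps^2$. Also, $E|F|\le\kappa\eps$ and $E(F^2)\le\kappa\eps$. If $|\theta-\theta'|>4\eps$, then $FF'=0$, where $F'$ is the analogous term for $f'$. The two bounds now follow from the Cauchy--Schwarz inequality.
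\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{sizeone}]
Put
$$
Q^0(a)=\sum_{r\in\RR}\int\{L_r(\vec u;a)\}^2\dd C(\vec u),\qquad
\mu_\eps=\sum_{r\in\RR}\int\var\{H_r(\vec u;\alpha)\}\,\dd C(\vec u).
$$
Since $\alpha$ is symmetric, $E\{L_r(\vec u;\alpha)\,|H_r(\vec u;\alpha)|\}=0$. By~(\ref{decomp}) and Lemma~\ref{cov},
\begin{equation}
\label{means}
E\{Q(\alpha)\}=E\{Q^0(\alpha)\}+\mu_\eps,\qquad E\{Q^0(\alpha)\}\le\kappa\eps .
\end{equation}

{\em Step 1: $\mu_\eps\ge\kappa'\eps$ for small $\eps$.} The event
$$
\{1\le\Gamma_1\le2,\ \Gamma_2>6,\ Y_{11}=1,\ Y_{1j}\ge0\text{ for all }j\ge3\}
$$
has a positive probability that does not depend on $\eps$. On it, $U_j=\Theta^{1/W_{1j}}$ for all $j$. Let $\vec u$ and $\theta\in[e^{-2},e^{-1}]$ be values taken by $\vec U$ and $\Theta$ on this event.

We have $J(\vec u)=\{1,2\}$ whenever $Y_1=1$ and $Y_j<0$ for all $j\ge3$, which has probability $2^{1-d}$. With~(\ref{ratio}), this gives $c_1(\vec u)\ge\kappa'$. Now consider
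$$
c_1(\vec u)\1(U_1'\le u_1)-c_2(\vec u)\1(U_2'\le u_2),\qquad\vec U'\sim C .
$$
This variable equals $c_1(\vec u)$ with probability at least
$$
u_1-u_2=\theta^{1/(1+\eps)}-\theta^{1/(1-\eps)}\ge\kappa'\eps .
$$
For small $\eps$, it equals zero with probability at least $1-u_1-u_2\ge\kappa'$. Hence $\var\{H(\vec u;\alpha)\}\ge\kappa'\eps$. As $\theta^{1/r}-\theta\ge\kappa'$, Lemma~\ref{cov} yields, for small $\eps$,
$$
\var\{H_r(\vec u;\alpha)\}\ge\var\{H(\vec u;\alpha)\}-\kappa\eps^{3/2}\ge\kappa'\eps .
$$
Integrating over the event proves the claim.

{\em Step 2: $Q(\alpha)$ and $Q^0(\alpha)$ have variance $o(\eps^2)$.} Let $(\vec U',\Theta')$ be an independent copy of $(\vec U,\Theta)$, both independent of $\alpha$. Given these variables, the vectors
$$
\vec\xi=\eps^{-1/2}(L_r,H_r)(\vec U;\alpha),\qquad\vec\xi'=\eps^{-1/2}(L_{r'},H_{r'})(\vec U';\alpha)
$$
are jointly centered Gaussian, with variances at most $\kappa$. With $\phi(x,y)=(x-|y|)^2$,
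$$
\eps^{-2}\var\{Q(\alpha)\}=\sum_{r,r'\in\RR}E\big[\operatorname{cov}\{\phi(\vec\xi),\phi(\vec\xi')\mid\vec U,\vec U'\}\big].
$$
Almost surely, the sets $\{\Theta,\Theta^{1/r}\}$ and $\{\Theta',(\Theta')^{1/r'}\}$ are disjoint, and they do not depend on $\eps$. By Lemma~\ref{cov}, the conditional cross-covariances of $\vec\xi$ and $\vec\xi'$ thus tend to zero almost surely.

The covariance of $\phi(\vec\xi)$ and $\phi(\vec\xi')$ is a continuous function of the covariance matrix of $(\vec\xi,\vec\xi')$. This matrix stays in a compact set, and the function vanishes when the cross-covariances do. Dominated convergence gives the claim for $Q$. For $Q^0$, take $\phi(x,y)=x^2$.

{\em Step 3: the term $R_r$ is negligible.} Since $|[x]_c|\le|x|$ and $|[x]_c-[x]_{c'}|\le|c-c'|$, equation~(\ref{rem}) implies
$$
|R_r(\vec u;a,b)|\le|H_r(\vec u;a)|\,|b_1(v_1)-b_2(v_2)|+r\,|c_1(\vec v)-c_2(\vec v)|\,|b_2(v_2)| .
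$$
Let $\vec u$ lie over $\theta$. By Lemma~\ref{cov} and the independence of $\alpha$ and $\alpha^{(1)}$,
$$
E\{R_r(\vec u;\alpha,\alpha^{(1)})^2\}\le\kappa\eps^2(1+|\log\theta|)^2 .
$$
The right-hand side integrates to $O(\eps^2)$. By~(\ref{decomp}), (\ref{means}) and the Cauchy--Schwarz inequality,
$$
E\big|Q^*(\alpha,\alpha^{(1)})-Q^0(\alpha^{(1)})\big|\le\kappa\eps^{3/2}.
$$

{\em Step 4: conclusion.} By~(\ref{means}) and Steps 2 and 3, as $\eps\downarrow0$,
\begin{equation}
\label{conc}
Q(\alpha)=E\{Q^0(\alpha)\}+\mu_\eps+o_P(\eps),\qquad Q^*(\alpha,\alpha^{(1)})=E\{Q^0(\alpha)\}+o_P(\eps).
\end{equation}
Together with Step~1, this proves~(\ref{gap}). For any $N$, Markov's inequality gives $\Pr(\hat p_n>\gamma)\le\gamma^{-1}\Pr(T_n^{(1)}\ge T_n)$. By Proposition~\ref{limit} and the portmanteau theorem,
\begin{equation}
\label{markov}
\limsup_{n\to\infty}\Pr(\hat p_n>\gamma)\le\gamma^{-1}\Pr\big\{Q^*(\alpha,\alpha^{(1)})\ge Q(\alpha)\big\},
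\end{equation}
and the second assertion follows.

Finally, let $d=2$. With probability tending to one as $\eps\downarrow0$, $U_j=\Theta^{1/W_{1j}}$ for both $j$. Let $\vec u$ be such a point, with $Y_{11}=1$, say. Then $J(\vec u)$ is either $\{1,2\}$ or $\{2\}$. Hence $C(\vec u)=u_2$, $g_1(\vec u)=c_1(\vec u)$, $g_2(\vec u)=1-c_2(\vec u)$, and $\alpha(\vec u)=\alpha_2(u_2)$ almost surely. The same holds at $\vec v$, so $L_r(\vec u;\alpha)=-H_r(\vec u;\alpha)$. If $Y_{11}=-1$, the sign is reversed. The remaining points contribute $o(\eps)$ by Lemma~\ref{cov}. Thus $E\{Q^0(\alpha)\}=\mu_\eps+o(\eps)$, and the last assertion follows from~(\ref{conc}) and Step~1.
\end{proof}

\section{Proof of Proposition~\ref{threshold}}
\label{app4}

\begin{proof}[\bf Proof of (a)]
Take any sequence $C^{(n)}\in\EV(K_n,\delta)$. It suffices to show that every subsequence has a further subsequence along which the rejection probability tends to $\gamma_N$.

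Let $\vec U^{(n)}\sim C^{(n)}$. The set of copulas is compact, $\EV$ is closed, and partial derivatives of copulas lie in $[0,1]$. Along a subsequence, therefore, $C^{(n)}\to C\in\EV\setminus\{M\}$ uniformly, and
$$
\Big(\vec U^{(n)},\big(\nabla C^{(n)}\{(\vec U^{(n)})^{1/r}\}\big)_{r\in\RR\cup\{1\}}\Big)\leadsto\big(\vec U,(\vec P_r)_{r\in\RR\cup\{1\}}\big),
$$
where $\vec U\sim C$ and the $\vec P_r$ are random vectors in $[0,1]^d$.

The $j$th partial derivative of $C^{(n)}$ is $C^{(n)}(\vec u)\ell_n^{[j]}(-\log\vec u)/u_j$, where $\ell_n$ is its stable tail dependence function. On a compact subset of $(0,1)^d$, it is Lipschitz with constant $O(1+K_n)=o(\sqrt n)$. Thus
$$
\Delta_n(\vec u;\vec t)-\nabla C^{(n)}(\vec u)\cdot\vec t\to0
$$
uniformly for $\vec u$ in such a subset and $\vec t$ bounded. The complement of $[\eta,1-\eta]^d$ has $C^{(n)}$-measure at most $2d\eta$, and the integrands in $Q_n$ and $Q_n^*$ are bounded. Using also the identity $\lambda g_j(\vec v)v_j/(ru_j)=g_j(\vec u)$ of Section~\ref{weak}, we obtain $Q_n(a)\to q(a)$ and $Q_n^*(a,b)\to q(b)$ for continuous $a,b$, where
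$$
q(a)=\sum_{r\in\RR}E\Big(\Big[r\{C(\vec U^{1/r})\}^{r-1}\Big\{a(\vec U^{1/r})-\sum_jP_{rj}a_j(U_j^{1/r})\Big\}-a(\vec U)+\sum_jP_{1j}a_j(U_j)\Big]^2\Big).
$$
By Lemma~\ref{array}, $T_n,T_n^{(1)},\dots,T_n^{(N)}$ converge jointly to independent copies of $q(\alpha)$.

The variable $q(\alpha)$ is the squared norm of a centered Gaussian element of a separable Hilbert space. By Lemma~\ref{nondeg}(i), its mean is positive. It is therefore a nonzero weighted sum of independent $\chi^2_1$ variables, and its law is continuous. Hence the rejection probability tends to $\gamma_N$.
\end{proof}

\begin{proof}[\bf Proof of (b)]
Fix $\eps$ and let $\vec W$ be the vector defining $C_\eps$. Let $\zeta_1,\dots,\zeta_d$ be i.i.d.\ and independent of $\vec W$, with a symmetric, infinitely differentiable density that is supported in $[-1,1]$ and bounded by one. For $0<\sigma\le1/2$, let $C_{\eps,\sigma}$ be the extreme-value copula generated by $W_j^\sigma=W_j(1+\sigma\zeta_j)$.

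Its stable tail dependence function $\ell_\sigma$ is a multiplicative convolution of $\ell$ with a smooth kernel, and so is infinitely differentiable on $(0,\infty)^d$. On $\{\vec x\in[0,\infty)^d:x_j>0\}$, the derivative
$$
\ell_\sigma^{[j]}(\vec x)=E\big\{W_j^\sigma\,\1(x_jW_j^\sigma>x_iW_i^\sigma\text{ for all }i\ne j)\big\}
$$
exists and is continuous. Condition ($\CC$) follows \citep[Example~5.3]{Seg12}.

Suppose that $\max_i|\log(x_i/y_i)|\le h$. The indicators at $\vec x$ and $\vec y$ in the last display can differ only if
$$
\big|\log\{x_iW_i^\sigma/(x_jW_j^\sigma)\}\big|\le2h\quad\text{for some }i\ne j .
$$
The density of $\log(1+\sigma\zeta_i)$ is at most $2/\sigma$. Given all variables other than $\zeta_i$, the $i$th of these events thus has probability at most $8h/\sigma$. Hence $C_{\eps,\sigma}\in\EV(8d/\sigma)$.

Now put $\sigma_n=8d/K_n=o(n^{-1/2})$ and, for large $n$, $C^{(n)}=C_{\eps,\sigma_n}$. Construct $\vec U\sim C_\eps$ and $\vec U^{(n)}\sim C^{(n)}$ by~(\ref{dehaan}) from the same $\Gamma_i$ and $\vec W_i$. Then $\log U_j^{(n)}/\log U_j$ lies between $1/(1+\sigma_n)$ and $1/(1-\sigma_n)$. As in~(\ref{close}),
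$$
\big|(U_j^{(n)})^{1/r}-U_j^{1/r}\big|\le\sigma_n,\qquad r\in\RR\cup\{1\}.
$$
In particular, $\norm{C^{(n)}-C_\eps}\le d\sigma_n$. For these $r$ and all $\vec t$, it follows that
$$
\Big|\Delta_n\big((\vec U^{(n)})^{1/r};\vec t\big)-\sqrt n\big\{C_\eps(\vec U^{1/r}+\vec t/\sqrt n)-C_\eps(\vec U^{1/r})\big\}\Big|\le4d\sigma_n\sqrt n\to0 .
$$
For continuous $a$ and $b$, we conclude that $\Psi_{r,n}(\vec U^{(n)};a)\to\Psi_r(\vec U;a)$ and $\Psi^*_{r,n}(\vec U^{(n)};a,b)\to\Psi_r^*(\vec U;a,b)$ almost surely, where $\Psi_r$ and $\Psi_r^*$ refer to $C_\eps$. By dominated convergence and Lemma~\ref{array}, the statistics have the same joint limit under $C^{(n)}$ as under $C_\eps$. So~(\ref{markov}) holds under $C^{(n)}$ as well.

If $0<\delta<\norm{C_\eps-M}$, then $C^{(n)}\in\EV(K_n,\delta)$ for large $n$. Let $\delta\downarrow0$ and then $\eps\downarrow0$. The result follows from~(\ref{gap}). The final assertion of the proposition is obtained by taking $K_n=n$.
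\end{proof}

\end{document}
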